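\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Complexity Bounds\\ for Blackwell Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for a Markov Decision Problem (MDP) is Blackwell Optimal (BO) if it is optimal for every discount factor $\gamma$ close enough to $1$. Mukherjee and Kalyanakrishnan showed that, with $n$ states and $k$ actions, a BO policy can be found in $O(n^4k)$ operations when transitions are deterministic, and in $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log n})}$ expected operations in general. Their proofs rest on a discounted version of Karp's algorithm and on the subexponential bound for linear programming.

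We prove both bounds directly from the Bellman equations. In the deterministic case a table of best walks suffices, once its entries are stored as polynomials in $1-\gamma$. In the general case we bound the Random-Facet recurrence by summing one geometric series, where earlier analyses use generating functions or a differential equation. A small change to this calculation sharpens the exponent to $O(\sqrt{n\log\min\{n,k\}})$.
\end{abstract}

\section{Introduction}

A Markov Decision Problem (MDP) models an agent that acts repeatedly in a random environment. It consists of a set $S$ of $n$ states, a set $A$ of $k$ actions, real rewards $R(s,a)$, and transition probabilities $T(s,a,s')$. It is deterministic (a DMDP) if every transition probability is $0$ or $1$. A policy is a map $\pi:S\to A$. For a discount factor $\gamma\in[0,1)$, its value at $s$ is
\[
V^\pi_\gamma(s)=\mathbb{E}\Big[\sum_{t\ge0}\gamma^tR(s^t,\pi(s^t))\ \Big|\ s^0=s\Big].
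\]

Which policy is best depends on $\gamma$, and an application often gives no reason to prefer one large $\gamma$ to another. Blackwell~\cite{blackwell} showed that a single policy is best for all $\gamma$ near $1$. Such a policy is called Blackwell Optimal (BO). Mukherjee and Kalyanakrishnan~\cite[Theorems 5 and 7]{MK} bounded the cost of finding one in terms of $n$ and $k$ alone. Their main result has two parts.
\begin{itemize}
\item[\textbf{(A)}] A BO policy of a DMDP can be computed in strongly polynomial time, with $O(n^4k)$ operations.
\item[\textbf{(B)}] A BO policy of any MDP can be computed with $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log n})}$ operations in expectation.
\end{itemize}
Here an operation is an arithmetic step or comparison on real numbers, or the draw of a uniform integer from a given range.

The proofs in~\cite{MK} simulate existing algorithms on rational functions and import their analyses. Part (A) imports the algorithm of Madani, Thorup and Zwick~\cite{MTZ}. Part (B) imports the linear programming bounds of Matou\v{s}ek, Sharir and Welzl~\cite{MSW} and Clarkson~\cite{clarkson}. Most of the work lies in these imported results. We give short proofs of (A) and (B) that assume only linear algebra and elementary probability.

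\subsection{Contributions}
\begin{itemize}
\item We prove (A) without a Karp-type min--max formula (Theorem~\ref{thm:A}). Polynomials stored in powers of $1-\gamma$ can be updated and compared in linear time. This makes the naive dynamic program over walks fast enough, and that program is correct simply because every policy eventually cycles.

\item We prove (B) by an induction whose only estimate is the geometric series in~\eqref{eq:key} (Theorem~\ref{thm:B}). This is the main simplification. It replaces the generating functions of~\cite{MSW} and the differential equation in Zwick's recent analysis~\cite{zwick}. The proof needs no translation to linear programming and no non-degeneracy assumption.

\item By changing one sequence of coefficients in that estimate, we obtain the bound $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log k})}$ (Theorem~\ref{thm:sharp}). This gives a few-line proof of the order of growth established in~\cite{zwick}, and improves on (B) when $k=n^{o(1)}$.
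\end{itemize}

Section~\ref{sec:BO} sets up policy improvement. Section~\ref{sec:lit} discusses earlier work and identifies the parts of our argument that come from it. Section~\ref{sec:poly} shows how to compute signs near $\gamma=1$, Section~\ref{sec:algs} proves the bounds, and Section~\ref{sec:summary} concludes.

\section{Blackwell Optimality}\label{sec:BO}

\begin{definition}
A policy $\pi$ is \emph{optimal at $\gamma$} if $V^\pi_\gamma\ge V^\sigma_\gamma$ componentwise for every policy $\sigma$. It is \emph{BO} if it is optimal at every $\gamma$ in some interval $[\gamma',1)$ with $\gamma'<1$.
\end{definition}

Fix $\gamma$ and drop it from the notation. Let $P^\pi$ and $\mathbf r^\pi$ be the transition matrix and reward vector of $\pi$. The Bellman equations say that $(I-\gamma P^\pi)V^\pi=\mathbf r^\pi$. Put
\[
f^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s')-V^\pi(s).
\]

\noindent\textbf{Notation.} We identify $\pi$ with the set of its $n$ pairs $(s,\pi(s))$, on which $f^\pi$ vanishes. A pair $p=(s,a)$ \emph{improves} $\pi$ if $f^\pi(p)>0$. The policy $\pi[p]$ takes action $a$ at $s$ and agrees with $\pi$ elsewhere. The \emph{score} of $\pi$ is $v(\pi)=\sum_sV^\pi(s)$. If $G\subseteq S\times A$ contains a policy, then $v(G)$ denotes the largest score of a policy contained in $G$.

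\begin{lemma}[Policy improvement~\cite{howard}]\label{lem:PI}
(i) If $p$ improves $\pi$, then $v(\pi[p])>v(\pi)$. (ii) If no pair of the policy $\sigma$ improves $\pi$, then $V^\sigma\le V^\pi$.
\end{lemma}
\begin{proof}
The vector $\mathbf g$ with entries $f^\pi(s,\sigma(s))$ equals $\mathbf r^\sigma-(I-\gamma P^\sigma)V^\pi=(I-\gamma P^\sigma)(V^\sigma-V^\pi)$. Hence
\begin{equation}\label{eq:diff}
V^\sigma-V^\pi=\mathbf g+\gamma P^\sigma\mathbf g+(\gamma P^\sigma)^2\mathbf g+\cdots.
\end{equation}
In (i), with $\sigma=\pi[p]$, the vector $\mathbf g$ is non-negative and non-zero. In (ii) it is non-positive.
\end{proof}

Thus a policy $\pi\subseteq G$ has score $v(G)$ exactly when no pair of $G$ improves it. Taking $G=S\times A$, we see that optimal policies exist and are exactly the policies with no improving pair.

\subsection{Key Idea}
Our algorithms need only the signs of certain polynomials for $\gamma$ near $1$. In the variable $\varepsilon=1-\gamma$, such a sign is that of a single coefficient, so the real task is to count steps.

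Random-Facet removes one of $j$ relevant pairs at random, and sometimes has to make a second recursive call. In a suitable ordering of the pairs, a second call caused by the $i$-th pair has at least $i$ fewer undecided states. If we charge a factor $e^{1/x}$ for each undecided state, the charges for the possible second calls are bounded by a geometric series of sum at most $x$. Each value of $j$ then costs a factor of at most $1+x/j$, and the total is about $e^{n/x}j^x$. Optimising $x$ gives the square root in the exponent.

\section{Literature Review}\label{sec:lit}

Miller and Veinott~\cite{MV} computed BO policies by policy iteration on Laurent series. Computing with a symbolic parameter goes back to Jeroslow~\cite{jeroslow} and to Hordijk, Dekker and Kallenberg~\cite{HDK}. From Mukherjee and Kalyanakrishnan~\cite{MK} we keep the plan of running a discounted algorithm as though $\gamma$ were just below $1$. For rational data one can instead calculate a sufficiently large $\gamma$, as do Grand-Cl\'ement and Petrik~\cite{GP} and Allamigeon et al.~\cite{AGGK}. The latter use essentially the polynomials of our Lemma~\ref{lem:test}.

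For discounted DMDPs, Madani, Thorup and Zwick~\cite{MTZ} obtained an $O(n^2k)$ algorithm by adapting Karp's formula for the minimum cycle mean~\cite{karp}. Optimising directly over a path followed by a cycle is an older and slower method, found in Papadimitriou and Tsitsiklis~\cite{PT}. Lu, Xiao and Fang~\cite[Proposition 1]{LXF} state it, for a numerical discount factor, in nearly the form we use. Our observation is that its symbolic version already meets the bound in (A).

Random-Facet is due to Kalai~\cite{kalai} and Matou\v{s}ek, Sharir and Welzl~\cite{MSW}. Ludwig~\cite{ludwig} and G\"artner~\cite{gartner} treated two actions per state, where the recurrence has one variable and a short solution. With more actions the recurrence has two variables, and~\cite{MSW} solves it by generating functions. The work closest to ours is that of Zwick~\cite{zwick}, who derives a tighter recurrence and bounds it using an implicitly defined solution of a differential equation. The frozen-state argument in Lemma~\ref{lem:facet} is the hidden-dimension argument of~\cite{MSW} in Zwick's form, and it leads to his recurrence. What we add is the elementary bound~\eqref{eq:key} and its refinement in Theorem~\ref{thm:sharp}.

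As in~\cite{MK}, polynomial dependence on $k$ comes from Clarkson's sampling method~\cite{clarkson}. We need only his reweighting loop, in the unconditional form analysed by Brise and G\"artner~\cite{BG} through the sampling lemma of G\"artner and Welzl~\cite{GW}. The proof of Theorem~\ref{thm:B} is their argument, written out for policies.

\section{Method of Polynomials}\label{sec:poly}

\subsection{Ordering and complexity}\label{sec:order}
We store every polynomial by its coefficients in increasing powers of $\varepsilon=1-\gamma$. For all small $\varepsilon>0$, a non-zero polynomial has the sign of its first non-zero coefficient. Polynomials are therefore ordered lexicographically near $\gamma=1$.

For degree $O(n)$, a comparison, an addition, or a multiplication by $\gamma=1-\varepsilon$ takes $O(n)$ operations. Two fractions with positive denominators are compared by cross-multiplying, in $O(n^2)$ operations.

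\subsection{Application}
\begin{lemma}\label{lem:test}
There is a $\gamma_0\in(0,1)$ such that, for every policy $\pi$ and pair $p$, the sign of $f^\pi(p)$ is constant for $\gamma\in[\gamma_0,1)$. This sign can be computed in $O(n^4)$ operations, without knowing $\gamma_0$.
\end{lemma}
\begin{proof}
The determinant $d=\det(I-\gamma P^\pi)$ equals $1$ at $\gamma=0$ and has no zero in $[0,1)$, so it is positive there. By Cramer's rule, $d\cdot f^\pi(p)$ is a polynomial of degree at most $n$. Evaluate it at $n+1$ points of $[0,1)$ by Gaussian elimination, interpolate in $\varepsilon$, and read off the first non-zero coefficient, if there is one. As there are finitely many choices of $\pi$ and $p$, one $\gamma_0$ serves for all.
\end{proof}

We call this computation a \emph{test}. A policy that is optimal at $\gamma_0$ has no improving pair at any $\gamma\in[\gamma_0,1)$, so it is BO.

\section{Efficient Planning with Blackwell Optimality}\label{sec:algs}

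\subsection{Walks and Cycles}
In a DMDP, let $sa$ denote the state reached from $s$ by action $a$. Set $D_0(s,s)=0$ and $D_0(s,u)=-\infty$ for $u\ne s$. For all states $s$ and $u$, compute in turn
\begin{align}
D_t(s,u)&=\max_{a}\,\{R(s,a)+\gamma D_{t-1}(sa,u)\}\qquad(t=1,\dots,n),\label{eq:D}\\
C(u)&=\max_{1\le t\le n}\,D_t(u,u)/(1-\gamma^t),\label{eq:C}\\
W(s)&=\max_u\,\{D_n(s,u)+\gamma^nC(u)\},\label{eq:W}\\
\sigma(s)&\in\argmax_a\,\{R(s,a)+\gamma W(sa)\}.\label{eq:sigma}
\end{align}
The computation is symbolic, with comparisons made as in Section~\ref{sec:order}.

\begin{theorem}\label{thm:A}
The policy $\sigma$ is BO. It is computed in strongly polynomial time, with $O(n^4k)$ operations.
\end{theorem}
\begin{proof}
Only finitely many comparisons are made, so \eqref{eq:D}--\eqref{eq:sigma} hold numerically for every $\gamma$ close enough to $1$. Fix such a $\gamma$ and a policy $\pi$ that is optimal at $\gamma$.

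The entry $D_t(s,u)$ is the best discounted reward of a $t$-step walk from $s$ to $u$. Each finite term in~\eqref{eq:W} is therefore the reward of an infinite walk from $s$ that takes $n$ steps and then repeats a closed walk of length at most $n$, and $W(s)$ is the best reward of any walk of this form. The walk of $\pi$ has this form, so $W\ge V^\pi$. Conversely, iterating $R(s,a)+\gamma V^\pi(sa)\le V^\pi(s)$ along any infinite walk gives $W\le V^\pi$. Now~\eqref{eq:sigma} yields $f^\pi(s,\sigma(s))=\max_af^\pi(s,a)=0$, so $V^\sigma=V^\pi$ by~\eqref{eq:diff}.

Equation~\eqref{eq:D} forms and compares at most $n^3k$ polynomials of degree less than $n$, at a cost of $O(n)$ each. Equations \eqref{eq:C}--\eqref{eq:sigma} form and compare $O(n^2+nk)$ fractions. Each has a numerator of degree at most $2n$ and a denominator $1-\gamma^t$ with $t\le n$, and so costs $O(n^2)$. The total is $O(n^4k)$. Every number that occurs is an $O(n)$-bit integer or a linear combination of rewards with such integers as coefficients. On rational input, all numbers thus have polynomial length.
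\end{proof}

\subsection{Random-Facet}
We turn to general MDPs. The next two algorithms access the MDP only through tests, so we may analyse them at the single discount factor $\gamma_0$. Algorithm~\ref{alg:facet}, the procedure used in~\cite{MK}, searches a set $G$ of pairs starting from a policy $\pi\subseteq G$. We write $G-p$ for $G\setminus\{p\}$, and $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

\begin{algorithm}[ht]
\caption{$\textsc{Facet}(G,\pi)$}\label{alg:facet}
\begin{algorithmic}[1]
\State \textbf{if} no pair of $G\setminus\pi$ improves $\pi$ \textbf{then return} $\pi$ \Comment{leaf}
\State choose $p\in G\setminus\pi$ uniformly
\State $\sigma\gets\textsc{Facet}(G-p,\pi)$ \Comment{first call}
\State \textbf{if} $p$ does not improve $\sigma$ \textbf{then return} $\sigma$
\State \textbf{return} $\textsc{Facet}(G,\sigma[p])$ \Comment{second call}
\end{algorithmic}
\end{algorithm}

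\begin{lemma}\label{lem:facet}
Let $|G\setminus\pi|\le m$, where $m\ge1$. Algorithm~\ref{alg:facet} returns a policy in $G$ of score $v(G)$, using at most $(m+1)^2e^{2\sqrt{nH_m}}$ tests in expectation.
\end{lemma}
\begin{proof}
We use induction on $|G|$ and, for fixed $G$, downward induction on $v(\pi)$. The hypothesis covers the first call. It also covers the second, because whenever that call is made,
\begin{equation}\label{eq:progress}
v(\sigma[p])>v(\sigma)=v(G-p)\ge v(\pi).
\end{equation}
So the procedure halts with a policy that no pair of $G$ improves, and this policy has score $v(G)$.

Call a state \emph{frozen} if all policies in $G$ of score at least $v(\pi)$ take the same action there, and \emph{open} otherwise. Let $h$ be the number of open states, and $j$ the number of pairs of $G\setminus\pi$ at open states. A recursive call never enlarges $G$ or lowers $v(\pi)$. Hence frozen states stay frozen, and neither $h$ nor $j$ increases. Fix $x>0$. We claim, by the same induction, that the expected number of leaves of the recursion is at most
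\[
B(h,j)=\exp(h/x+xH_j).
\]
This function is non-decreasing in both arguments. It is at least $1$, so the claim holds at a leaf.

If $p$ lies at a frozen state, then~\eqref{eq:progress} rules out a second call, and the first call contributes at most $B(h,j)$.

Otherwise $p$ is uniform among the $j$ pairs counted above. Number them so that $v(G-p_1)\le\dots\le v(G-p_j)$. The first call contributes at most $B(h,j-1)$. Suppose that $p=p_i$ and a second call is made. By~\eqref{eq:progress}, any policy in $G$ of score at least $v(\sigma[p])$ scores more than each of $v(G-p_1),\dots,v(G-p_i)$, so it contains $p_1,\dots,p_i$. These pairs therefore lie at $i$ distinct states, all frozen in the second call, and both $h$ and $j$ fall by at least $i$. The expected number of leaves in this case is thus at most
\begin{equation}\label{eq:key}
B(h,j-1)+\frac1j\sum_{i=1}^{\min\{h,j\}}B(h-i,j-i)\ \le\ B(h,j-1)\Big(1+\frac1j\sum_{i\ge1}e^{-i/x}\Big)\ \le\ B(h,j),
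\end{equation}
since the series sums to $1/(e^{1/x}-1)\le x$ and $1+x/j\le e^{x/j}$. This proves the claim.

With $x=\sqrt{n/H_m}$ we have $B(h,j)\le B(n,m)=e^{2\sqrt{nH_m}}$. Every call reaches a leaf through at most $m$ nested first calls, so there are at most $m+1$ calls per leaf. Each call itself makes at most $m+1$ tests.
\end{proof}

\subsection{Many Actions}
Lemma~\ref{lem:facet} with $G=S\times A$ already gives (B) when $k$ is polynomial in $n$. For arbitrary $k$, Algorithm~\ref{alg:weights} applies it to samples of $m=2n^2$ pairs.

\begin{algorithm}[ht]
\caption{\textsc{Reweight}}\label{alg:weights}
\begin{algorithmic}[1]
\State fix any policy $\pi_0$, and give every pair in $S\times A$ weight $1$
\Loop
\State draw $q_1,\dots,q_m$ independently, with probabilities proportional to the weights
\State $\pi\gets\textsc{Facet}(\pi_0\cup\{q_1,\dots,q_m\},\pi_0)$
\State \textbf{if} no pair of $S\times A$ improves $\pi$ \textbf{then return} $\pi$
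\State double the weight of every pair that improves $\pi$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:B}
Algorithm~\ref{alg:weights} returns a BO policy of any MDP, using $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log n})}$ operations in expectation.
\end{theorem}
\begin{proof}
A returned policy has no improving pair, so it is BO. We bound the number of rounds.

Given the weights at the start of a round, imagine one more independent draw $q_{m+1}$. Call a draw \emph{essential} if omitting it from the list lowers $v(\pi_0\cup\{q_1,\dots,q_{m+1}\})$. A best policy in this set can be assembled from $\pi_0$ and at most $n$ draws, so at most $n$ draws are essential. By symmetry, $q_{m+1}$ is essential with probability at most $n/(m+1)<1/(2n)$. By Lemma~\ref{lem:PI}(i), it is essential whenever it improves $\pi$. Hence the expected fraction of the total weight that is doubled is less than $1/(2n)$. The total weight $Z_t$ after $t$ rounds, held constant after termination, therefore satisfies $\mathbb E[Z_t]\le nk\,e^{t/(2n)}$.

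Fix an optimal policy $\pi^\star$. If a round does not return, then its $\pi$ is not optimal, so by Lemma~\ref{lem:PI}(ii) one of the $n$ pairs of $\pi^\star$ has its weight doubled. After $t$ such rounds, $Z_t\ge2^{t/n}$. Markov's inequality gives
\[
\Pr[\text{more than $t$ rounds}]\le nk\,(\sqrt e/2)^{t/n}.
\]
As $\sqrt e<2$, the expected number of rounds is $O(n\log(2nk))$. Whatever happened earlier, a round uses $O(mnk)$ operations for sampling and reweighting, and at most $nk+(m+1)^2e^{2\sqrt{nH_m}}$ tests in expectation. Since $H_m\le1+\ln(2n^2)$, the bound follows from Lemma~\ref{lem:test}.
\end{proof}

This completes the proofs of (A) and (B).

\subsection{Generalisations}
The induction in Lemma~\ref{lem:facet} works for any non-decreasing function $B\ge1$ for which the leftmost expression in~\eqref{eq:key} is at most $B(h,j)$. A slightly better choice also exploits the fall in $j$.

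\begin{theorem}\label{thm:sharp}
For $k\ge2$, Algorithm~\ref{alg:facet} with $G=S\times A$ returns a BO policy using $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log k})}$ operations in expectation.
\end{theorem}
\begin{proof}
Take $B(h,j)=\exp(h/x+c_1+\dots+c_j)$, where $c_l=\min\{x/l,1/\sqrt l\}$. The $c_l$ decrease, so with $c=c_j$ it suffices to check that
\[
1+\frac1j\sum_{i\ge1}e^{-i/x-(i-1)c}\le e^c.
\]
If $c=x/j$, this follows as in~\eqref{eq:key}. If $c=1/\sqrt j$, the left side is at most $1+c^2/(1-e^{-c})$, and $c^2\le2\cosh c-2=(e^c-1)(1-e^{-c})$. Now put $x=\sqrt{n/\ln k}$, so that $x^2\le nk$. Bounding the sum of the $c_l$ by an integral gives
\[
\ln B(n,nk)\le n/x+2x+x\ln(nk/x^2)=O(\sqrt{n\log k}).\qedhere
\]
\end{proof}

The statements in~\cite{MK} about other switching rules also follow from Section~\ref{sec:poly}. The proof of Lemma~\ref{lem:test} applies equally to a difference $f^\pi(p)-f^\pi(p')$, which has the same denominator $d$. So any policy iteration rule that consults only the signs and order of the numbers $f^\pi(p)$ can be run, with polynomial overhead, exactly as it would run at a fixed $\gamma$ near $1$. Any iteration bound in $n$ and $k$ that it satisfies for all discount factors then holds under the Blackwell criterion.

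For example, Post and Ye~\cite{PY} proved that on a DMDP, always switching a pair with the largest $f^\pi(p)$ takes $O(n^5k^2\log^2n)$ iterations, for every $\gamma$. Here we may take $d$ to be the product of $1-\gamma^t$ over the cycles of $\pi$, where $t$ is the length of the cycle. Computing $dV^\pi$ costs $O(nt)$ at one state of each cycle, and $O(n)$ at every other state by back-substitution. An iteration thus costs $O(n^2k)$, which recovers the total of $O(n^7k^3\log^2n)$ given in~\cite{MK} for this rule.

\section{Summary and Discussion}\label{sec:summary}
We have derived both complexity bounds of Mukherjee and Kalyanakrishnan from the identity~\eqref{eq:diff} and the lexicographic order on polynomials in $1-\gamma$. The proofs allow arbitrary real data, ties between policies, and any chain structure. Theorems~\ref{thm:B} and~\ref{thm:sharp} together give the expected bound $\mathrm{poly}(n,k)\cdot e^{O(\sqrt{n\log\min\{n,k\}})}$ for general MDPs.

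We have not tried to minimise the polynomial factors. The logarithm in the exponent of (B) remains because the samples contain about $n$ actions per state. The argument leaves open whether $\mathrm{poly}(n,k)\cdot e^{O(\sqrt n)}$ operations suffice for every $k$.

\end{document}
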